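\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the sharp moment conditions and exact rates of Parallelized Averaged Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large sample spread unevenly over several machines can be processed by running an averaged stochastic gradient algorithm on each machine and merging the results once. Godichon-Baggioni and Saadane proved that this estimate has quadratic mean error of order $1/n$, assuming four moments of the gradient for strongly convex objectives and all moments for locally strongly convex ones. We determine its worst-case error, up to constant factors, for every number $q\ge2$ of moments and every allocation of the data. With steps of order $k^{-\alpha}$, the number of moments needed for efficiency in quadratic mean is exactly $2$ in the strongly convex case and $2+1/(1-\alpha)$ in the locally strongly convex case. We also find the critical growth exponent of the number of machines for asymptotic normality. Finally, a cap on the step length, with no tuning parameter, makes two moments sufficient in all cases.
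\end{abstract}

\section{Introduction}

When observations are numerous and high dimensional, they are often collected by separate machines, in unequal amounts. The cheapest way to combine them is to compute one estimate per machine and to average these estimates \cite{Zin10}. With $n$ observations and $p$ machines, \cite{ZDW13} obtains the rate $1/n$ for the average of empirical minimizers when $p=O(\sqrt n)$, and for larger $p$ after a bias correction. That work assumes a compact parameter set and eighth moments, as does the recent study \cite{TJS26}. Averages of independent stochastic gradient runs are analysed in \cite{PD19,SOP21}, under strong convexity or a Polyak--\L{}ojasiewicz inequality, and \cite{CLZ18} shows that their bias limits the number of machines. Our starting point is the Parallelized Averaged Stochastic Gradient (PASG) algorithm of Godichon-Baggioni and Saadane \cite{GS17}. It works in a Hilbert space, without projection and with unequal sample sizes. Their bound in quadratic mean requires four moments of the gradient if the objective is strongly convex, and all moments if it is only locally strongly convex.

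\medskip
\noindent Strong moment conditions are common even on one machine. The averaged algorithm of \cite{Rup88,PJ92} is asymptotically normal under second moment conditions, but the usual results in quadratic mean ask for more. Fourth moments are used in \cite{BM11} for strongly convex objectives. Without strong convexity, \cite{Bach14} assumes bounded gradients, \cite{G19} all moments, and \cite{GP23} moments of exponential type together with a Kurdyka--\L{}ojasiewicz inequality. Bounds under fourth moment conditions are stated in \cite{G21}. We do not use them, and Theorem \ref{lower} shows that local strong convexity and additive noise with four moments do not by themselves give the rate $1/n$.

\medskip
\noindent In this paper, we find how many moments the PASG algorithm needs. Let the steps be $c_\gamma k^{-\alpha}$, and let the gradient of the objective grow at least like the power $\beta\in[0,1]$ of the distance to the minimizer. Strong convexity gives $\beta=1$ and local strong convexity gives $\beta=0$. The critical number of moments is
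\[
q^*=2+\frac{1-\beta}{1-\alpha}.
\]
With $q^*$ moments, the quadratic mean error has the optimal asymptotic constant as long as the accumulated bias is negligible. With fewer, there is a problem on which the rate $1/n$ fails for every allocation. More precisely, we give matching upper and lower bounds for all $q\ge2$ and all allocations. To our knowledge, the threshold and the rates below it are new even for $p=1$. We then show that capping the steps lowers the requirement to two moments. The gain over the literature thus concerns the assumptions and the exactness of the rates: other estimators, such as those of \cite{ZDW13}, tolerate more machines under stronger hypotheses.

\medskip
\noindent Section \ref{secdef} defines the algorithms. The convergence results are stated in Section \ref{secconv}, and Section \ref{secopt} gives the examples showing that they are sharp. All proofs are gathered in Section \ref{secproof}.

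\section{Framework and algorithms}\label{secdef}
\subsection{General framework}
Let $H$ be a separable Hilbert space and $X$ a random variable. We look for the minimizer $m$ of a differentiable convex function $G(h)=\E[g(X,h)]$, $h\in H$. We write $f(x,h):=\nabla_hg(x,h)$, and assume that $f$ is measurable with $\E[f(X,h)]=\nabla G(h)$. Throughout,
\[
\gamma_k:=c_\gamma k^{-\alpha},\qquad c_\gamma>0,\quad \alpha\in(1/2,1),\qquad\text{and}\qquad \rho(u):=(1+\|u\|^2)^{1/2}.
\]

\subsection{The parallelized algorithm and its capped version}
Let $(X_{i,k})$ be independent copies of $X$. Machine $i\in\{1,\dots,p\}$ starts from a deterministic point $m_{i,1}$ and computes
\begin{equation}\label{sgd}
m_{i,k+1}=m_{i,k}-\gamma_kf(X_{i,k+1},m_{i,k}).
\end{equation}
An \emph{allocation} is a list of positive integers $n_1,\dots,n_p$, with sum $n$. The PASG estimate of \cite{GS17} is
\begin{equation}\label{pasg}
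\widehat m_n:=\frac1n\sum_{i=1}^p\sum_{k=1}^{n_i}m_{i,k}.
\end{equation}
The \emph{capped} estimate $\widetilde m_n$ is the same average, with (\ref{sgd}) replaced by
\begin{equation}\label{cap}
m_{i,k+1}=m_{i,k}-\min\left\{\gamma_k,\ \frac{1+\|m_{i,k}-m_{i,1}\|}{\|f(X_{i,k+1},m_{i,k})\|}\right\}f(X_{i,k+1},m_{i,k}),
\end{equation}
the step being zero when the gradient vanishes. Clipping is a standard remedy for heavy tails \cite{GDG20}, and a threshold proportional to the size of the parameter is used in \cite{Bro21}. Our contribution regarding (\ref{cap}) is its analysis.

\section{Convergence results}\label{secconv}
\subsection{Strongly and locally strongly convex objectives}
In the following assumptions, $\lambda,\mu,L$ are positive constants.
\begin{itemize}
\item[\textbf{(A1)}] There is a self-adjoint operator $\Gamma$, with $\lambda I\le\Gamma\le LI$, such that
\[
\|\nabla G(h)-\Gamma(h-m)\|\le L\|h-m\|^2\quad\text{whenever }\|h-m\|\le1.
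\]
The starting points satisfy $\|m_{i,1}-m\|\le L$.
\item[\textbf{(A2)}] For some $\beta\in[0,1]$ and all $u\in H$, \ $\langle\nabla G(m+u),u\rangle\ge\mu\|u\|^2\rho(u)^{\beta-1}$.
\item[\textbf{(A3)}] For some real $q\ge2$ and all $h\in H$, \ $\E[\|f(X,h)\|^q]\le L^q\rho(h-m)^q$.
\end{itemize}
A strongly convex objective satisfies \textbf{(A2)} with $\beta=1$. With $\beta=0$, \textbf{(A2)} follows from convexity and \textbf{(A1)}. Indeed, $t\mapsto\langle\nabla G(m+tu),u\rangle$ is nondecreasing, so that with $r_0=\lambda/(2L)$,
\[
\langle\nabla G(m+u),u\rangle\ge\tfrac\lambda2\|u\|\min(\|u\|,r_0)\ge\tfrac{\lambda r_0}2\|u\|^2/\rho(u).
\]
Hence Theorem 3.1 of \cite{GS17} falls under $(\beta,q)=(1,4)$, and its Theorem 3.3 under $\beta=0$ with every $q$. We set
\[
\theta:=\frac{1-\beta}{1-\alpha}.
\]
An iterate thrown early to a distance $x$ from $m$ may need about $x^\theta$ steps to return. This explains the role of $\theta$ in the rate below.

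\begin{theo}\label{rate}
Suppose \textbf{(A1)} to \textbf{(A3)} hold. There is a constant $C$, depending only on $\alpha,c_\gamma,\beta,q,\lambda,\mu,L$, such that for every allocation, $\E[\|\widehat m_n-m\|^2]\le C\,\mathcal R$, where
\[
\mathcal R:=\frac1n+\frac1{n^2}\Big(\sum_{i=1}^pn_i^{1-\alpha}\Big)^2+\frac1{n^2}\sum_{i=1}^pn_i^{2-\frac{q-2}\theta}+\frac1{n^2}\Big(\sum_{i=1}^pn_i^{1-\frac{q-1}\theta}\Big)^2 .
\]
The last two terms are omitted when $\theta=0$.
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item If $q\ge q^*=2+\theta$, the last two terms are dominated by the first two.
\item Below $q^*$, splitting the data can improve the worst-case rate. Take $\beta=0$, $\alpha=2/3$ and $q=4$, so that $q^*=5$. Then $\mathcal R$ has order $n^{-2/3}$ on one machine, and $n^{-4/5}$ on $n^{2/5}$ machines of equal size.
\end{itemize}

To identify the limit, let $\Sigma(h):=\E[f(X,h)\otimes f(X,h)]$ and $\Sigma:=\Sigma(m)$.
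\begin{itemize}
\item[\textbf{(A4)}] $\Sigma(h)\to\Sigma$ in trace norm as $h\to m$. Moreover, for some $r_1\in(0,1]$, the family $\{\|f(X,h)\|^2:\|h-m\|\le r_1\}$ is uniformly integrable.
\end{itemize}
Uniform integrability is automatic if $q>2$. The continuity condition is (H6) of \cite{GS17}, with the trace norm in place of the Frobenius norm. The two are equivalent in finite dimension.

In asymptotic statements the problem is fixed, $n\to\infty$, and the allocation, including $p$, varies with $n$. We use the condition
\begin{equation}\label{B}
\sum_{i=1}^pn_i^{1-\alpha}=o(\sqrt n).
\end{equation}

\begin{theo}\label{eff}
Suppose \textbf{(A1)} to \textbf{(A4)} and (\ref{B}) hold.
\begin{enumerate}
\item[(i)] If $q>2+\theta$, then
\[
n\,\E[\|\widehat m_n-m\|^2]\longrightarrow\tr(\Gamma^{-1}\Sigma\Gamma^{-1}).
\]
This remains true for $q=2+\theta$ if $\theta=0$, or if all machines start from one fixed point.
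\item[(ii)] If $q\ge1+\theta$, or if $q<1+\theta$ and
\begin{equation}\label{Bp}
\sum_{i=1}^p\min\big(n_i^{1/\theta},\,n^{1/(2+2\theta)}\big)^{1+\theta-q}=o(\sqrt n),
\end{equation}
then $\sqrt n(\widehat m_n-m)$ converges in law to $\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark:}
\begin{itemize}
\item For strongly convex objectives, both conclusions hold with $q=2$.
\item Conditions (\ref{B}) and (\ref{Bp}) hold for every allocation as soon as $p=o(n^{\nu^*})$, where
\[
\nu^*:=\min\Big\{1-\frac1{2\alpha},\ \frac q{2+2\theta}\Big\}.
\]
\item The bound of \cite{GS17} contains the remainders $(p/n)^{2\alpha}$ and $(p/n)^{2-\alpha}$. Whatever $\alpha$ is, they can both be $o(1/n)$ only if $p=o(n^{1/4})$. Here the second one disappears, and $1-1/(2\alpha)$ can be arbitrarily close to $1/2$.
\end{itemize}

\subsection{Capped steps}
When $\beta<1$, taking $\alpha$ close to $1$ sends $q^*$ to infinity. The cap removes this conflict between the number of machines and the number of moments.

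\begin{theo}\label{capped}
Suppose \textbf{(A1)} holds, and \textbf{(A3)} holds with $q=2$. Then, for every allocation,
\[
\E[\|\widetilde m_n-m\|^2]\le\frac Cn+\frac C{n^2}\Big(\sum_{i=1}^pn_i^{1-\alpha}\Big)^2,
\]
where $C$ depends only on $\alpha,c_\gamma,\lambda,L$. If \textbf{(A4)} and (\ref{B}) also hold, then $n\,\E[\|\widetilde m_n-m\|^2]\to\tr(\Gamma^{-1}\Sigma\Gamma^{-1})$, and $\sqrt n(\widetilde m_n-m)$ converges in law to $\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$.
\end{theo}

\noindent\textbf{Remark:} For logistic regression in $\mathbb R^d$ with an invertible Hessian at $m$, the assumptions on the problem hold as soon as the covariates have a third moment. Theorem 3.3 of \cite{GS17} requires all their moments.

\section{Optimality of the results}\label{secopt}
Take $H=\mathbb R$, and define $\psi(h):=h$ for $h\le0$ and
\[
\psi(h):=\frac12\Big(\frac h{(1+h)^{1-\beta}}+\frac h{1+h}\Big)\quad\text{for }h>0 .
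\]
We consider
\begin{equation}\label{ex}
g(x,h):=\frac1{2c_\gamma}\int_0^h\big(\psi(t)-\zeta(x,t)\big)\,dt ,
\end{equation}
where the noise $\zeta(X,t)$ is centered, continuous in $t$, and bounded in $L^q$ uniformly in $t$. The function $\psi$ is $C^1$, with $0<\psi'\le1$, $|\psi(h)-h|\le h^2$ and $h\psi(h)\ge h^2\rho(h)^{\beta-1}/3$. So $G$ is convex, $m=0$, and \textbf{(A1)} to \textbf{(A3)} hold. The \emph{additive model} is the case where $\zeta(X,t)=X$ and all machines start from $1$. It also satisfies \textbf{(A4)}.

\begin{theo}\label{lower}
Fix $\alpha,c_\gamma,\beta$ and $q\ge2$.
\begin{enumerate}
\item[(i)] There are $c,\lambda,\mu,L>0$ such that, for every allocation, some problem on $\mathbb R$ and some starting points satisfy \textbf{(A1)} to \textbf{(A3)} and $\E[|\widehat m_n-m|^2]\ge c\,\mathcal R$. Machines of equal size can be given the same starting point.
\item[(ii)] In the additive model with $X\sim\mathcal N(0,1)$, the convergence in law of Theorem \ref{eff} holds if and only if (\ref{B}) does.
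\item[(iii)] If $q<2+\theta$, there is an additive model with $\E|X|^q<\infty$ in which $n\,\E[|\widehat m_n-m|^2]\to\infty$ along every sequence of allocations.
\item[(iv)] If $\theta>0$ and $\nu>q/(2+2\theta)$, there is an additive model with $\E|X|^q<\infty$ in which $\sqrt n(\widehat m_n-m)\to+\infty$ in probability whenever the $n_i$ are equal and $p\ge n^\nu$.
\end{enumerate}
\end{theo}

Thus none of $\mathcal R$, $q^*$ and $\nu^*$ can be improved. A bias of the order of the step size, which drives (ii), is a known phenomenon \cite{CLZ18}. For $\alpha=2/3$ and equal sizes, (ii) forces $p=o(n^{1/4})$. The range $p=o(\sqrt n)$ mentioned after Theorem 3.1 of \cite{GS17} is therefore too large.

\section{Proofs}\label{secproof}
We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on $\alpha,c_\gamma,\beta,q,\lambda,\mu,L$. For the capped algorithm we take $\beta=0$ and $q=2$.

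We use the linear representation of \cite{PJ92}, polynomial Lyapunov functions as in the theory of Markov chains \cite{JR02}, and the energy argument for increasing processes \cite{Gar73}. The main point is that the cost of all long excursions is controlled by one random variable, the largest distance ever reached by the run.

\subsection{Some decompositions of the algorithms}
Consider one machine, run indefinitely, and drop the index $i$. Let $\E_k$ be the conditional expectation given $X_2,\dots,X_k$. Write either recursion as $u_{k+1}=u_k-\gamma_kT_k$ with $u_k:=m_k-m$, and set
\[
\rho_k:=\rho(u_k),\qquad x_k:=\frac{\gamma_k\|T_k\|}{\rho_k},\qquad\xi_{k+1}:=T_k-\E_kT_k,\qquad\varphi_k:=\frac{\|u_k\|^2}{\rho_k},\qquad\Phi_N:=\sum_{k=1}^N\varphi_k .
\]
Let $Q:=q$ for the recursion (\ref{sgd}), and $Q:=3+\theta$ for (\ref{cap}). In both cases,
\begin{equation}\label{basic}
\E_k[x_k^2+x_k^Q]\lesssim\gamma_k^2,\qquad\|\E_kT_k-\nabla G(m_k)\|\lesssim\gamma_k\rho_k .
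\end{equation}
For (\ref{sgd}) this follows from \textbf{(A3)}. For (\ref{cap}), the cap $1+\|m_k-m_1\|$ lies between two constant multiples of $\rho_k$. Hence, with $f=f(X_{k+1},m_k)$, we have $x_k\lesssim1$, $\|T_k\|\le\|f\|$ and $\|T_k-f\|\lesssim\gamma_k\|f\|^2/\rho_k$, which give (\ref{basic}).

Let $\delta_k:=\E_kT_k-\Gamma u_k$. Using \textbf{(A1)} when $\|u_k\|\le1$ and \textbf{(A3)} otherwise, together with (\ref{basic}) and $\rho_k\le1+\varphi_k$, we get $\|\delta_k\|\lesssim\varphi_k+\gamma_k$. Define
\[
P_{k,l}:=\prod_{j=k}^{l-1}(I-\gamma_j\Gamma),\qquad A_{k,N}:=\gamma_k\sum_{l=k+1}^NP_{k+1,l}.
\]
Solving $u_{k+1}=(I-\gamma_k\Gamma)u_k-\gamma_k(\xi_{k+1}+\delta_k)$ gives
\begin{equation}\label{rep}
\sum_{k=1}^Nu_k=\sum_{l=1}^NP_{1,l}u_1-\sum_{k=1}^NA_{k,N}(\xi_{k+1}+\delta_k).
\end{equation}
Since $\|I-\gamma\Gamma\|^2\le1-2\lambda\gamma+L^2\gamma^2$ and $\sum\gamma_j^2<\infty$, we have $\|P_{k,l}\|\lesssim\exp(-\lambda\sum_{j=k}^{l-1}\gamma_j)$. Thus $\|P_{k+1,l}\|\lesssim e^{-\lambda\gamma_k(l-k)/2}$ for $k<l\le2k$, and $\|P_{k+1,l}\|\lesssim l^{-3}$ for $l>2k$. It follows that
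\[
\sum_l\|P_{1,l}\|\lesssim1,\qquad\|A_{k,N}\|\lesssim1,\qquad\sum_{l>k}(l-k)\|P_{k+1,l}\|\lesssim\gamma_k^{-2}.
\]
Summing the identity $\gamma_l\Gamma P_{k+1,l}=P_{k+1,l}-P_{k+1,l+1}$ over $l$ yields
\[
A_{k,N}-\Gamma^{-1}=\sum_{l=k+1}^N(\gamma_k-\gamma_l)P_{k+1,l}-\Gamma^{-1}P_{k+1,N+1}.
\]
As $0\le\gamma_k-\gamma_l\le\gamma_k(l-k)/k$, this operator has norm $\lesssim k^{\alpha-1}+e^{-\lambda\gamma_N(N-k)}$. Consequently,
\begin{equation}\label{Aerr}
\sum_{k=1}^N\|A_{k,N}-\Gamma^{-1}\|^2\lesssim N^\alpha .
\end{equation}

\subsection{Excursions of a single run}
For $1\le r\le Q$ and $l\in\{0,1,2\}$, let $V_{r,l}(u):=\|u\|^{2l}\rho(u)^{r-2l}$. Each such function $V$ satisfies $V\le\rho^r$, $\|\nabla V\|\lesssim\rho^{r-1}$ and $\|\nabla^2V\|\lesssim\rho^{r-2}$. Therefore
\begin{equation}\label{taylor}
V(u_{k+1})-V(u_k)+\gamma_k\langle\nabla V(u_k),T_k\rangle\lesssim\rho_k^r(x_k^2+x_k^Q).
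\end{equation}
Indeed, if $x_k\le1/2$ this is Taylor's formula, since $\rho$ is $1$-Lipschitz. If $x_k>1/2$, each term on the left is $\lesssim\rho_k^rx_k^r\lesssim\rho_k^rx_k^Q$ in absolute value.

\begin{lem}\label{max}
The variable $U:=\sup_{k\ge1}\rho_k$ satisfies $\E U^Q\lesssim1$.
\end{lem}
\begin{proof}
Let $W_k:=\rho_k^Q$. By (\ref{taylor}), (\ref{basic}) and $\langle\nabla G(m_k),u_k\rangle\ge0$,
\[
W_{k+1}\le W_k-Q\gamma_k\rho_k^{Q-2}\langle u_k,\xi_{k+1}\rangle+CW_k(\gamma_k^2+x_k^2+x_k^Q).
\]
Taking expectations gives $\E W_{k+1}\le(1+C'\gamma_k^2)\E W_k$, so $\sup_k\E W_k\lesssim1$. Now sum the displayed inequality and put $W_N^*:=\max_{k\le N}W_k$. Davis's inequality bounds the expected maximum of a real martingale by a constant times the expectation of its square function. Hence
\begin{align*}
\E W_N^*&\lesssim1+\E\Big(\sum_{k<N}\gamma_k^2\rho_k^{2Q-2}\|\xi_{k+1}\|^2\Big)^{1/2}\\
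&\le1+(\E W_N^*)^{1/2}\Big(\sum_k\gamma_k^2\,\E[\rho_k^{Q-2}\|\xi_{k+1}\|^2]\Big)^{1/2}\lesssim1+(\E W_N^*)^{1/2}.
\end{align*}
As $\E W_N^*$ is finite, it is $\lesssim1$. Let $N\to\infty$.
\end{proof}

Fix a level $D\ge1$, with $D=\infty$ allowed when $\theta=0$. Set $U_D:=\min(U,D)$ and $\chi_k:=\ind{\max_{j\le k}\rho_j\le D}$.

\begin{lem}\label{occ}
Let $V=V_{r,l}$ with $l\in\{1,2\}$, and let $w\in\{\alpha,2\alpha\}$. For $1\le j\le N$,
\begin{equation}\label{occeq}
\E_j\sum_{k=j}^Nk^{w-\alpha}V(u_k)\rho_k^{\beta-1}\chi_k\lesssim(j-1)^wV(u_j)\chi_j+\sum_{k=1}^Nk^{w-2\alpha}+\E_jU_D^{r+w\theta}.
\end{equation}
Suppose moreover that \textbf{(A4)} holds, $l=2$, $w=2\alpha$ and $j=1$. Then, for each $\eta\in(0,r_1]$, the left-hand side is at most $C\eta^2N+K_\eta\E U_D^{r+2\alpha\theta}$. Here $C$ does not depend on $\eta$, and neither constant depends on $N$, $D$ or the starting point.
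\end{lem}
\begin{proof}
For $u\ne0$ and $t=\|u\|^2/\rho(u)^2$, we have $\nabla V(u)=(2l(1-t)+rt)V(u)u/\|u\|^2$, and $2l(1-t)+rt\ge1$. So \textbf{(A2)} gives $\langle\nabla V(u_k),\nabla G(m_k)\rangle\ge\mu V(u_k)\rho_k^{\beta-1}$. With (\ref{taylor}), (\ref{basic}) and $\rho^r\lesssim1+V$, we obtain
\begin{equation}\label{drift}
\E_kV(u_{k+1})\le V(u_k)-\mu\gamma_kV(u_k)\rho_k^{\beta-1}+K\gamma_k^2V(u_k)+e_k\gamma_k^2,
\end{equation}
with constants $K,e_k\lesssim1$. Let $v_k:=(k-1)^wV(u_k)\chi_k$, and let $s_k$ be the $k$-th summand on the left of (\ref{occeq}). Since $\chi_{k+1}\le\chi_k$, $k^w-(k-1)^w\lesssim k^{w-1}$ and $\gamma_k^2\lesssim1/k$,
\[
\E_kv_{k+1}\le v_k-\mu c_\gamma s_k+K'k^{w-1}V(u_k)\chi_k+c_\gamma^2e_kk^{w-2\alpha},\qquad K'\lesssim1+K.
\]
The third term on the right exceeds $\mu c_\gamma s_k/2$ only if $\chi_k=1$ and $k^{1-\alpha}<2K'\rho_k^{1-\beta}/(\mu c_\gamma)$. In that case $V(u_k)\le U_D^r$ and $k\le K''U_D^\theta$, with $K''=(2K'/(\mu c_\gamma))^{1/(1-\alpha)}$. The sum of the third term over these indices is therefore $\lesssim K'(K'')^wU_D^{r+w\theta}$. Summing from $j$ to $N$ and using $v_{N+1}\ge0$ proves (\ref{occeq}).

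For the second statement we refine (\ref{drift}). If $\|u_k\|>\eta$, then $\rho_k^r\lesssim\eta^{-4}V(u_k)$, so the term $e_k\gamma_k^2$ can be dropped at the price of a constant $K$ depending on $\eta$. Suppose $\|u_k\|\le\eta$. On the ball of radius $2\eta$, both $\nabla V$ and $\nabla^2V$ have norm $\lesssim\eta^2$. Thus the bias in (\ref{basic}) and the Taylor remainder on $\{\gamma_k\|T_k\|\le\eta\}$ contribute $\lesssim\eta^2\gamma_k^2$. The remaining contribution is
\[
\lesssim\E_k\big[(x_k^2+x_k^Q)\ind{\gamma_k\|T_k\|>\eta}\big]=o(\gamma_k^2),\quad\text{uniformly in }\|u_k\|\le\eta.
\]
For $x_k^2$, this follows from uniform integrability. For $x_k^Q$, either $x_k^Q\lesssim x_k^2$ (capped steps, or $q=2$), or $\E_kx_k^Q\lesssim\gamma_k^q$ with $q>2$. Hence (\ref{drift}) holds with $e_k\lesssim\eta^2$ for all $k$ beyond some $k_\eta$, and the same summation concludes.
\end{proof}

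\begin{lem}\label{phi}
Omitting the terms containing $1/\theta$ when $\theta=0$,
\[
\E\Phi_N\lesssim N^{1-\alpha}+N^{1-\frac{Q-1}\theta},\qquad\E\Phi_N^2\lesssim N+N^{2-\frac{Q-2}\theta}.
\]
If \textbf{(A4)} holds and $Q\ge2+\theta$, then $\E\Phi_N^2=o(N)$. This is uniform in the starting point if $Q>2+\theta$ or $\theta=0$.
\end{lem}
\begin{proof}
Let $S:=\sum_{k\le N}\varphi_k\chi_k$, so that $\Phi_N\le S+NU\ind{U>D}$. We take $D=N^{1/\theta}$, or $D=\infty$ if $\theta=0$, with the convention $\infty^0=1$. For finite $D$, Lemma \ref{max} gives
\begin{equation}\label{tails}
\E U_D^a\lesssim1+D^{a-Q}\quad(a>0),\qquad\E[U^a\ind{U>D}]\lesssim D^{a-Q}\quad(0\le a\le Q).
\end{equation}
When $\theta=0$, only $\E U^2\lesssim1$ is needed.

\medskip
\noindent\textbf{Bounding $\E\Phi_N$.} Apply (\ref{occeq}) with $V=V_{2-\beta,1}$ and $w=\alpha$. Since $2-\beta+\alpha\theta=1+\theta$,
\begin{equation}\label{pot}
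\E_j\sum_{k=j}^N\varphi_k\chi_k\lesssim(j-1)^\alpha\|u_j\|^2\rho_j^{-\beta}\chi_j+N^{1-\alpha}+\E_jU_D^{1+\theta}.
\end{equation}
This holds for any level $D$. The first claim follows from the case $j=1$ and (\ref{tails}).

\medskip
\noindent\textbf{Bounding $\E\Phi_N^2$.} We have $S^2\le2\sum_j\varphi_j\chi_j\sum_{k\ge j}\varphi_k\chi_k$. Conditioning at time $j$ and using (\ref{pot}),
\[
\E S^2\lesssim J+\E\big[S(N^{1-\alpha}+U_D^{1+\theta})\big],\qquad J:=\sum_{j=1}^Nj^\alpha\E\big[\|u_j\|^4\rho_j^{-1-\beta}\chi_j\big].
\]
Since $S\le NU$ is square integrable, Young's inequality gives
\begin{equation}\label{second}
\E\Phi_N^2\lesssim J+N^{2-2\alpha}+Z_N,\qquad Z_N:=\E U_D^{2+2\theta}+N^2\E[U^2\ind{U>D}].
\end{equation}
By (\ref{tails}), $Z_N\lesssim1+N^{2-(Q-2)/\theta}$. Let $r:=\min(Q,4-2\beta)$. On $\{\chi_j=1\}$,
\[
\|u_j\|^4\rho_j^{-1-\beta}\le D^{4-2\beta-r}\,V_{r,2}(u_j)\rho_j^{\beta-1},
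\]
so (\ref{occeq}) with $w=2\alpha$ yields $J\lesssim D^{4-2\beta-r}(N+\E U_D^{r+2\alpha\theta})$. Note that $4-2\beta+2\alpha\theta=2+2\theta$. If $r=4-2\beta$, then $J\lesssim N+Z_N$. Otherwise $r=Q$ and $\theta>0$. Both $N$ and $\E U_D^{Q+2\alpha\theta}$ are then $\lesssim D^{2\alpha\theta}$, whence $J\lesssim D^{2+2\theta-Q}=N^{2-(Q-2)/\theta}$. The second claim follows.

\medskip
\noindent\textbf{The case $Q\ge2+\theta$.} Here $r=4-2\beta$, because $\theta\ge2(1-\beta)$. Under \textbf{(A4)}, Lemma \ref{occ} gives $J\le C\eta^2N+K_\eta Z_N$ for every small $\eta$. By (\ref{second}) it suffices to show that $Z_N=o(N)$. This holds uniformly if $Q>2+\theta$ or $\theta=0$. If $Q=2+\theta$ and $\theta>0$, then $N=D^\theta$ and
\[
Z_N/N\le\E\big[U^Q(U_D/D)^\theta\big]+\E\big[U^Q\ind{U>D}\big]\longrightarrow0
\]
by dominated convergence.
\end{proof}

\subsection{Proof of Theorems \ref{rate}, \ref{eff} and \ref{capped}}
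We restore the index $i$, and let $\widehat m_n$ denote either estimate. We prove Theorems \ref{rate} and \ref{eff} with $Q$ in place of $q$. Theorem \ref{capped} is then the case $Q=3+\theta$.

Let $\Phi:=\sum_i\Phi_{i,n_i}$ and $M:=\sum_i\sum_{k\le n_i}\xi_{i,k+1}$. Summing (\ref{rep}) over the machines gives
\begin{equation}\label{dec}
n(\widehat m_n-m)=-\Gamma^{-1}M+R+B,\qquad R:=\sum_{i,k}(\Gamma^{-1}-A_{k,n_i})\xi_{i,k+1},\qquad\|B\|\lesssim\sum_in_i^{1-\alpha}+\Phi.
\end{equation}

\noindent\textbf{Bounding the quadratic mean error.} The $\xi_{i,k+1}$ are orthogonal in $L^2$, and $\E\|\xi_{i,k+1}\|^2\lesssim1$ by Lemma \ref{max}. Hence $\E\|M\|^2\lesssim n$. By (\ref{Aerr}), $\E\|R\|^2\lesssim\sum_in_i^\alpha\le n(p/n)^{1-\alpha}$. By independence,
\begin{equation}\label{indep}
\E\Phi^2\le\sum_i\E\Phi_{i,n_i}^2+\Big(\sum_i\E\Phi_{i,n_i}\Big)^2 .
\end{equation}
Lemma \ref{phi} now proves Theorem \ref{rate}.

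From here on, assume \textbf{(A4)} and (\ref{B}). Then $p=o(\sqrt n)$, so $\E\|R\|^2=o(n)$.

\medskip
\noindent\textbf{Bounding $\Phi$.} Under the hypotheses of (i), Lemma \ref{phi} gives, for every $\eta>0$, a constant $K$ such that $\sum_i\E\Phi_{i,n_i}^2\le\eta n+Kp$. It also gives $\E\Phi_{i,n_i}\lesssim n_i^{1-\alpha}$. So $\E\Phi^2=o(n)$ by (\ref{indep}).

Under the hypotheses of (ii), we claim that $\Phi/\sqrt n\to0$ in probability. If $Q\ge1+\theta$, then $\E\Phi\lesssim\sum_in_i^{1-\alpha}$, which is enough. Otherwise, let $D_i:=\min(n_i^{1/\theta},n^{1/(2+2\theta)})$. Then
\[
\E\min(\Phi_{i,n_i},\sqrt n)\lesssim n_i^{1-\alpha}+D_i^{1+\theta-Q}.
\]
If $D_i=n_i^{1/\theta}$, this is Lemma \ref{phi}. If not, $\sqrt n=D_i^{1+\theta}$. The minimum is then at most $S+\sqrt n\,\ind{U_i>D_i}$, with $S$ defined at level $D_i$, and we apply (\ref{pot}) and (\ref{tails}). Summing over $i$ gives $\E\min(\Phi,\sqrt n)=o(\sqrt n)$, which proves the claim.

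\medskip
\noindent\textbf{The martingale term.} Let $C_{i,k}:=\E_k[\xi_{i,k+1}\otimes\xi_{i,k+1}]$. For every $\eta>0$ there is $K$ such that
\begin{equation}\label{cov}
\|C_{i,k}-\Sigma\|_{\tr}+\E_k\big[\|\xi_{i,k+1}\|^2\ind{\|\xi_{i,k+1}\|>K}\big]\le\eta+K\|u_{i,k}\|^2+K\ind{k\le K}.
\end{equation}
Indeed, the left-hand side is always $\lesssim\rho_{i,k}^2$, so we only need to consider small $\|u_{i,k}\|$ and large $k$. There $\|\E_kT_{i,k}\|$ is small by \textbf{(A1)} and (\ref{basic}). Capping changes $\Sigma(m_{i,k})$ by at most $\E_k[\|f\|^2\ind{\|f\|>1/\gamma_k}]$ in trace norm, and $\|\xi_{i,k+1}\|\le\|f\|+C$. So (\ref{cov}) follows from \textbf{(A4)}. Moreover,
\[
\frac1n\sum_{i,k}\|u_{i,k}\|^2\le\frac{\max_iU_i}{\sqrt n}\cdot\frac\Phi{\sqrt n},\qquad\E\max_iU_i^2\lesssim p=o(n).
\]
This average tends to $0$ in $L^1$ in case (i), and in probability in case (ii). By (\ref{cov}), $n^{-1}\sum_{i,k}C_{i,k}\to\Sigma$ in trace norm, in the same sense.

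\medskip
\noindent\textbf{Conclusion.} In case (i), we get $n^{-1}\E\|\Gamma^{-1}M\|^2\to\tr(\Gamma^{-1}\Sigma\Gamma^{-1})$. The other terms of (\ref{dec}) are $o(\sqrt n)$ in $L^2$, which proves (i).

In case (ii), they are $o(\sqrt n)$ in probability. Listing the machines one after another makes $(\xi_{i,k+1}/\sqrt n)$ a martingale difference array, and (\ref{cov}) gives the conditional Lindeberg condition. A real array with this property, whose summed conditional variances tend in probability to a constant $\sigma^2$, has sums converging in law to $\mathcal N(0,\sigma^2)$ \cite[Corollary 3.1]{HH80}. Hence the finite dimensional projections of $M/\sqrt n$ converge to those of $\mathcal N(0,\Sigma)$.

Finally, let $\Pi_d$ be the projection on the orthogonal complement of the first $d$ vectors of an orthonormal basis. Stopping the martingale before its normalized conditional variance exceeds $\eta^3$, and applying Markov's inequality,
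\[
\PP(\|\Pi_dM\|>\eta\sqrt n)\le\eta+\PP\Big(\frac1n\sum_{i,k}\tr(\Pi_dC_{i,k})>\eta^3\Big).
\]
The last probability tends to $0$ once $d$ is so large that $\tr(\Pi_d\Sigma)<\eta^3$. Thus $M/\sqrt n$ converges in law to $\mathcal N(0,\Sigma)$ in $H$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{lower}}
\textbf{A decomposition with a nonnegative remainder.} Consider the model (\ref{ex}) with $u_1\in[1,2]$. Put $\varepsilon_k:=k^{-\alpha}/2$, $\zeta_{k+1}:=\zeta(X_{k+1},u_k)$ and $\kappa(h):=h-\psi(h)$. Then
\[
u_{k+1}=u_k-\varepsilon_k\psi(u_k)+\varepsilon_k\zeta_{k+1}=(1-\varepsilon_k)u_k+\varepsilon_k\kappa(u_k)+\varepsilon_k\zeta_{k+1}.
\]
The function $\kappa$ is nonnegative and nondecreasing, and $\kappa(h)\ge h^2/(2+2h)$ for $h\ge0$. With $a_{k,N}:=\Gamma A_{k,N}$, formula (\ref{rep}) reads
\[
\sum_{k=1}^Nu_k=b_N+\sum_{k=1}^Na_{k,N}\zeta_{k+1}+\Delta_N,\qquad\Delta_N:=\sum_{k=1}^Na_{k,N}\kappa(u_k)\ge0,
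\]
where $b_N\ge1$ is deterministic and $0\le a_{k,N}\lesssim1$. Since $(\varepsilon_k)$ decreases, for $k\le N/2$ we have
\begin{equation}\label{alow}
a_{k,N}\ge1-\prod_{l=k+1}^N(1-\varepsilon_l)\ge1-e^{-1/4}.
\end{equation}
Summing over the machines,
\begin{equation}\label{declow}
n\widehat m_n=b+Y+\Delta,\qquad b\ge p,\qquad\E Y=0,\qquad\E Y^2\lesssim n,\qquad\Delta:=\sum_i\Delta_{i,n_i}\ge0.
\end{equation}

\noindent\textbf{Effect of a large first step.} Let $\theta>0$. There are $c_1,x_0>0$ such that, for $N\ge4$ and $x\ge x_0$,
\begin{equation}\label{jump}
\PP\big(\Delta_N\ge c_1x\min(N,x^\theta)\big)\ge\tfrac12\PP(\zeta_2\ge2x).
\end{equation}
To see this, note that $u_2\ge\zeta_2/2$, and condition on the first step, with $u_2=z\ge x$. The conditional variances of the noise are bounded and $\sum\varepsilon_k^2<\infty$. By Doob's inequality, if $x_0$ is large, then $\sup_k|\sum_{l=2}^k\varepsilon_l\zeta_{l+1}|\le z/4$ with probability at least $1/2$.

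While the run stays in $[z/2,2z]$, we have $0\le\psi(u_l)\le2z^\beta$. The drift accumulated up to time $k$ is then at most $z^\beta k^{1-\alpha}/(1-\alpha)$. This is at most $z/4$ for $k\le c_0z^\theta$, where $c_0:=((1-\alpha)/4)^{1/(1-\alpha)}$. By induction, on the above event, $u_k\in[z/2,2z]$ and $\kappa(u_k)\ge z/8$ for $2\le k\le c_0z^\theta$. Together with (\ref{alow}), this gives (\ref{jump}).

\medskip
\noindent\textbf{Proof of (ii).} Let $y_1=1$ and $y_{k+1}=(1-\varepsilon_k)y_k+\varepsilon_kX_{k+1}$, so that $u_k\ge y_k$. The variable $y_k$ is Gaussian with nonnegative mean. Its variance satisfies $\sigma_2^2=1/4$ and $\sigma_{k+1}^2\ge(1-2\varepsilon_k)\sigma_k^2+\varepsilon_k^2$. By induction, $\sigma_k^2\ge\varepsilon_k/2$ for $k\ge2$. Hence $\E\kappa(u_k)\ge\E\kappa(y_k)\gtrsim\varepsilon_k$ for all $k\geq1$, and (\ref{alow}) and (\ref{declow}) give
\begin{equation}\label{biaslow}
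n\,\E\widehat m_n\gtrsim\sum_in_i^{1-\alpha}.
\end{equation}
Here all moments are finite, and $\Delta_N\lesssim\Phi_N$. Lemma \ref{phi} and independence then show that the variance of $\sqrt n\,\widehat m_n$ is bounded. If $\sqrt n\,\widehat m_n$ converges in law to a centered Gaussian variable, it is therefore bounded in $L^2$, and its mean tends to $0$. By (\ref{biaslow}), this implies (\ref{B}). The converse is Theorem \ref{eff}.

\medskip
\noindent\textbf{Proof of (i).} We use three problems, whose constants $\lambda,\mu,L$ can be chosen in common, depending only on $c_\gamma$ and $q$. Let $\mathcal E$ be the largest of their quadratic mean errors.

The first problem is the Gaussian additive model. By (\ref{biaslow}), $n^2\mathcal E\gtrsim(\sum_in_i^{1-\alpha})^2\ge p^2$.

The second is the same model with $\psi$ replaced by the identity. Then $\Delta=0$, and (\ref{alow}) gives $\E Y^2\gtrsim n-p$. Combined with the first bound, $n^2\mathcal E\gtrsim n$. This settles the case $\theta=0$.

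For $\theta>0$, attach to each value $N$ taken by the $n_i$ its own point $h_N\in[1,2]$, from which the machines of size $N$ start. Choose continuous functions $\tau_N:\mathbb R\to[0,1]$ with disjoint supports and $\tau_N(h_N)=1$. Let
\[
\zeta(X,h):=\sum_N\tau_N(h)X^{(N)},
\]
where $X^{(N)}$ takes each of the values $\pm2N^{1/\theta}$ with probability $N^{-q/\theta}/2$, and is $0$ otherwise. Then $\E|\zeta(X,h)|^q\le2^q$ for all $h$. For $n_i$ larger than a constant, (\ref{jump}) with $x=n_i^{1/\theta}$ gives
\begin{equation}\label{mom}
\E\Delta_{i,n_i}\gtrsim n_i^{1-\frac{q-1}\theta},\qquad\E\Delta_{i,n_i}^2\gtrsim n_i^{2-\frac{q-2}\theta}.
\end{equation}
The other machines contribute $\lesssim p^2/n^2\lesssim\mathcal E$ to the last two terms of $\mathcal R$. By nonnegativity, $\E\Delta^2$ dominates both $\sum_i\E\Delta_{i,n_i}^2$ and $(\sum_i\E\Delta_{i,n_i})^2$. By (\ref{declow}), $\E\Delta^2\lesssim n^2\mathcal E+n\lesssim n^2\mathcal E$. Hence $\mathcal R\lesssim\mathcal E$.

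\medskip
\noindent\textbf{Proof of (iii).} Take $X$ symmetric with $\PP(|X|>t)=t^{-q'}$ for $t\ge1$, where $q<q'<2+\theta$. Constants may now depend on $q'$. Let $\eta:=1-(q'-2)/\theta>0$. By (\ref{jump}), the bounds (\ref{mom}) hold with $q'$ in place of $q$. Jensen's inequality gives $\E\Delta^2\ge c\,n(n/p)^\eta-Cp$. If $p\le n^{3/4}$, then (\ref{declow}) yields $n\,\E\widehat m_n^2\ge c'n^{\eta/4}-C'$. If $p>n^{3/4}$, it yields $n\,\E\widehat m_n^2\ge p^2/n\ge\sqrt n$.

\medskip
\noindent\textbf{Proof of (iv).} Choose $q'>q$ and $\omega\in(\frac1{2+2\theta},\frac12)$ with $\omega q'<\nu$. Take the same type of law for $X$, with index $q'$, and let $x:=n^\omega$ and $N:=n/p$.

If $p\ge\sqrt{nx}$, then $b/\sqrt n\ge\sqrt x$. Otherwise $N>\sqrt{n/x}$. Since $px^{-q'}\to\infty$, (\ref{jump}) and independence show that, with probability tending to $1$,
\[
\Delta\ge c_1\min(xN,x^{1+\theta})\ge c_1\sqrt n\,\min\big(\sqrt x,\ n^{\omega(1+\theta)-1/2}\big).
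\]
In both cases $(b+\Delta)/\sqrt n\to+\infty$ in probability, while $Y/\sqrt n$ is bounded in $L^2$. The claim follows from (\ref{declow}). \qed

\end{document}
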